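# Fréchet Regression Reduces to Fréchet Mean Estimation in Every Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing convergence rates for Fréchet regression rest on entropy or curvature conditions on the response space. We show that the problem can be separated from the geometry altogether. For every separable metric space and every model, the minimax error at a point equals, up to logarithmic factors, the minimax error of a Fréchet mean problem without predictors. In particular, suppose the conditional likelihood ratio has smoothness $\beta$ in $p$ predictors. Then $n$ regression observations give, within a logarithmic factor, the accuracy of $(n/\log n)^{2\beta/(2\beta+p)}$ independent draws from the conditional law. Our estimator runs a given Fréchet mean estimator on all subsamples and aggregates the results nonlinearly, so that signed weights act like sampling probabilities. For $\beta>2$, no procedure can actually simulate that many draws. If only $k$ unknown predictors matter, $p$ can be replaced by $k$ at the cost of a factor $\log p$ in the sample size.

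## 1. Introduction

Fréchet regression estimates the conditional Fréchet mean of a random object given Euclidean predictors. The local constant method of Hein (2009) and the local linear method of Petersen and Müller (2019) both minimize a weighted sum of squared distances. Qiu, Yu and Zhu (2024) obtain the weights from a random forest, aiming at a method that tolerates many predictors and uses only the metric. They point out that their local linear weights can be negative. For that estimator they prove consistency and leave the rate open.

Negative weights are the usual means of exploiting higher smoothness, and they are difficult to control in a metric space. The rates of Petersen and Müller (2019), and those of Schötz (2022) for local polynomials of any order, require an entropy bound and a growth condition on the Fréchet function. Recently, Schötz (2026) removed entropy conditions in spaces with curvature bounded above, and Im and Kurisu (2026) did so under geometric conditions that also go beyond nonpositive curvature. All these results use the geometry of the response space.

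Some assumption is unavoidable, since even an unconditional Fréchet mean can be arbitrarily hard to estimate. The basic question is whether regression adds any geometric difficulty of its own. For real responses, smoothness $\beta$ in $p$ predictors reduces the effective sample size to $n^{2\beta/(2\beta+p)}$ (Stone, 1980). We prove that, up to logarithms, this is the whole cost in every metric space.

The paper makes three contributions. First, we give an explicit procedure that turns any estimator designed for genuine samples into one for samples with signed weights. Its analysis uses only the triangle inequality. Second, we determine the minimax error of Fréchet regression, up to logarithms, by a two-sided reduction to a problem without predictors. We also prove that this reduction cannot be obtained by resampling. Third, we show that irrelevant predictors cost only a logarithm of their number, again in every metric space. The results concern statistical accuracy: the procedure takes exponential time.

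Several ingredients have precedents. Lemma 1 is an explicit dual form of a "less noisy" comparison of channels, an order that is known to tensorize (Körner and Marton, 1977; Polyanskiy and Wu, 2017). Generating candidates by exhaustive calls to a learner follows Hopkins et al. (2022). We also use progressive averaging (Yang and Barron, 1999) and a ball-growing argument in the spirit of Leighton and Rao (1999).

Section 2 describes the method and Section 3 gives its theory. Section 4 treats high-dimensional predictors, and Section 5 discusses limitations. Proofs are in the appendix.

## 2. Proposed Method

### 2.1 Preliminaries

Let $(\Omega,d)$ be a separable metric space with closed balls $\mathbb B(y,r)$. We observe independent copies of $(X,Y)\in[0,1]^p\times\Omega$ and write $P_z$ for the law of $Y$ given $X=z$. A *model* is any class $\mathcal P$ of laws having a unique Fréchet mean
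$$\theta(P)=\operatorname*{argmin}_{y\in\Omega}\int d^2(y',y)\,P(dy').$$
We fix $x\in[0,1]^p$, assume $P_x\in\mathcal P$, and estimate $m_\oplus(x)=\theta(P_x)$. Estimators may use auxiliary randomness.

Our theorems never use the definition of $\theta$. They hold for any map $\theta:\mathcal P\to\Omega$, with responses in any measurable space.

The weighted Fréchet mean cannot achieve a result of this generality.

**Example 1.** Write $[q]=\{1,\dots,q\}$ and fix $0<\eta<1$. Let $\Omega$ consist of a point $o$, the points of $[q]$, and a point $z_A$ for each $A\subseteq[q]$. For $i\in[q]$, put
$$d(o,i)=1,\qquad d^2(z_A,i)=1+\eta+2\cdot 1\{i\in A\},$$
and let all other nonzero distances be 2. This is a metric because all nonzero distances lie in $[1,2]$.

Let $Y$ be uniform on $[q]$ and independent of $X$. Its Fréchet mean is $o$, and so is the sample Fréchet mean of any two distinct responses. Now take weights with sum one and total negative mass greater than $\eta/2$. If $q\gg n^2$, the responses are distinct with high probability. Let $A$ contain exactly the negatively weighted ones. The weighted objective is smaller at $z_A$ than at $o$, so its minimizer has error at least one.

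### 2.2 Signed Subsample Aggregation

Qiu et al. (2024) distinguish two ways to aggregate in a metric space: averaging solutions, as in Capitaine et al. (2019), and averaging objectives. We use a third. Each subsample casts a vote, which is a probability vector on a finite set of candidates, and we aggregate the votes.

A *batch* consists of independent pairs $(U_i,Y_i)$, $i\in[M]$, which need not be identically distributed. The observed weights $U_i$ may be negative. For a known $\Lambda\ge1$, we require

**(W)** $|U_i|\le\Lambda$ and $\rho_i:=E(U_i\mid Y_i)\in[1/2,2]$ almost surely.

Set $\tau=1/(200\Lambda^2)$. Given the batch, the *ideal subsample* $S^*\subseteq[M]$ includes each $i$ independently with probability $\tau\rho_i$. A retained response has law proportional to $E\{U_i1(Y_i\in\cdot)\}$, which is the law that the weights represent. We cannot draw $S^*$, because the $\rho_i$ are unknown.

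A *base rule* $\mathcal A$ assigns to each $S\subseteq[M]$ a point $\mathcal A(S)\in\Omega$, computed from $(Y_i)_{i\in S}$. The sample Fréchet mean is one example.

Let $a,b$ be strictly positive probability vectors on a finite set. Put $b'=\min(b,12a)$ coordinatewise, $b''=b-b'$ and $\eta=\sum_z b''(z)$. For $|u|\le\Lambda$, define
$$F_u(a,b)=a+\tau u\{b'-(1-\eta)a\}+\frac{\tau}{4}(b''-\eta a).\tag{1}$$
When $b\le12a$, this is the mixture $(1-\tau u)a+\tau ub$, with a possibly negative proportion. The truncation keeps the result positive in general.

Given votes $(v_S)_{S\subseteq[M]}$, start from $v^{(M)}_S=v_S$ and define
$$v_S^{(i-1)}=F_{U_i}\big(v_S^{(i)},v_{S\cup\{i\}}^{(i)}\big),\qquad S\subseteq[i-1],\quad i=M,\dots,1.\tag{2}$$
We call $v^{(0)}_\emptyset$ the *aggregate* of the votes.

**Algorithm 1.**

*Inputs:* a base rule $\mathcal A$, a radius $\epsilon>0$, an integer $J\ge1$, and $JT+1$ i.i.d. batches, where $T=\lceil20M^{1/J}\rceil$.

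*Step 1.* On the first batch, compute $\mathcal A(S)$ for all $S\subseteq[M]$. These $2^M$ points, with multiplicity, are the candidates. Let $\pi$ be uniform on them.

*Step 2.* For $j=1,\dots,J$, put $r=(2j-1)\epsilon$ and $\pi_0=\pi$, and do the following.

- For $t=0,\dots,T-1$, take a new batch and form the votes
$$v_S=0.99\,\pi_t\big(\cdot\mid\mathbb B(\mathcal A(S),r+\epsilon)\big)+0.01\,\pi_t.$$
Use $v_S=\pi_t$ if the ball contains no candidate. Let $\pi_{t+1}$ be their aggregate.
- Replace $\pi$ by $T^{-1}\sum_{t=0}^{T-1}\pi_t$.

*Step 3.* Return the first candidate $\hat\theta$ with $\pi\{\mathbb B(\hat\theta,(4J+2)\epsilon)\}>1/2$. If there is none, return the first candidate.

## 3. Theoretical Properties

### 3.1 Signed Weights

On the logarithmic scale, the operation (1) does at least as well as ideal sampling, for every candidate at once.

**Lemma 1.** *The vector $F_u(a,b)$ is a probability vector and is at least $a/2$. If $|U|\le\Lambda$ and $EU=\rho\in[1/2,2]$, then for every $z$,*
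$$E\log F_U(a,b)(z)\ge(1-\tau\rho)\log a(z)+\tau\rho\log b(z).$$

Suppose that the base rule locates some $\theta\in\Omega$ from the ideal subsample:
$$\Pr\{d(\mathcal A(S^*),\theta)>\epsilon\}\le0.01.\tag{3}$$
Define $\Phi_r(\pi)=-\log\pi\{\mathbb B(\theta,r)\}$. The next lemma shows that a ball around $\theta$ gains mass unless a slightly larger ball already holds most of it.

**Lemma 2.** *Assume (W) and (3). In Step 2, whenever $\Phi_r(\pi_t)<\infty$,*
$$E\{\Phi_r(\pi_{t+1})\mid\text{earlier batches}\}\le\Phi_r(\pi_t)-0.99\,\Phi_{r+2\epsilon}(\pi_t)+0.06.$$

Each pass through Step 2 therefore divides $\Phi$ by about $T$, while adding only $2\epsilon$ to the radius.

**Theorem 3.** *Assume (W) and (3). Algorithm 1 satisfies*
$$\Pr\{d(\hat\theta,\theta)>(6J+3)\epsilon\}\le1/5.$$

**Remark 4.** The origin of the weights is immaterial. For instance, compute a forest kernel and its local linear correction from a separate sample. Thin the remaining observations in proportion to the kernel, and take $U$ to be the correction factor. Theorem 3 applies whenever (W) and (3) hold for these pairs.

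### 3.2 Minimax Equivalence

Fix $\beta,L>0$ and put $\nu=\lceil\beta\rceil-1$. We write $\|g\|_\beta\le L$ if the partial derivatives of $g$ of orders $0,\dots,\nu$ are bounded by $L$, and those of order $\nu$ are $(\beta-\nu)$-Hölder with constant $L$. We assume the following.

**(A1)** $X$ is uniform on $[0,1]^p$, and $P_x\in\mathcal P$.

**(A2)** $P_z(dy)=\lambda(z,y)P_x(dy)$ for a measurable $\lambda$, with $\lambda(x,y)=1$ and $\|\lambda(\cdot,y)-1\|_\beta\le L$ for every $y$.

Qiu et al. (2024) also use the uniform design for their local linear estimator. If $g_y$ is the density of $X$ given $Y=y$, then $\lambda(z,y)=g_y(z)/g_y(x)$. Thus (A2) holds when the $g_y$ are uniformly smooth, as in Petersen and Müller (2019), and bounded away from zero at $x$. Neither assumption restricts $\Omega$ or $\mathcal P$.

The *minimax radius* of an experiment is the infimum of those $r$ for which some estimator is within $r$ of the target with probability at least $3/4$, under every admissible law. Let $r_n$ be the minimax radius for $m_\oplus(x)$ from $n$ observations under (A1) and (A2).

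We compare regression with the *graded experiment* of size $N$, which has no predictors. Its target is $\theta(P)$ for an unknown $P\in\mathcal P$. Independently for each $j\ge0$, we observe
$$N_j=\lfloor N2^{-jp}\rfloor\ \text{ i.i.d. draws from an unknown law } Q_j,\qquad\Big|\frac{dQ_j}{dP}-1\Big|\le2^{-j\beta}.\tag{4}$$
Let $e_N$ be its minimax radius. This is a Fréchet mean problem in which the larger samples are more distorted. It describes what the responses at distance $2^{-j}$ from $x$ would look like if all derivatives of $\lambda$ up to order $\nu$ vanished at $x$.

**Theorem 5.** *There is a constant $C=C(p,\beta,L)$ such that the following hold for every $\Omega$, $\mathcal P$ and $x$.*

*(a) If $N,J\ge1$ are integers and $n\ge CJN^{1+1/J}$, then $r_n\le27J\,e_N$.*

*(b) If $N\ge Cn$, then $e_N\le3r_n$.*

*In particular, after enlarging $C$, for all $n\ge C^2$,*
$$\tfrac13\,e_{\lceil Cn\rceil}\ \le\ r_n\ \le\ 27\lceil\log n\rceil\;e_{\lfloor n/(C\log n)\rfloor}.$$

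Hence $r_n\to0$ if and only if $e_n\to0$. Likewise, $r_n=n^{-\gamma+o(1)}$ if and only if $e_n=n^{-\gamma+o(1)}$. The Taylor coefficients of $\lambda$ are arbitrary bounded functions of $y$, yet they affect the minimax error only through logarithms.

### 3.3 Rate of Convergence

Let $a_N$ be the minimax radius for $\theta(P)$ from $N$ i.i.d. draws of $P\in\mathcal P$. In the manner of Donoho and Liu (1991), define the modulus
$$\omega(t)=\sup\{d(\theta(P),\theta(P')):P,P'\in\mathcal P,\ |dP'/dP-1|\le t\}.$$

**Corollary 6.** *There are $c>0$ and $n_0$, depending only on $(p,\beta,L)$, such that for $n\ge n_0$,*
$$\tfrac16\,\omega\big(cn^{-\beta/(2\beta+p)}\big)\le r_n\le81\lceil\log n\rceil\,a_{N_*},\qquad N_*=\big\lfloor c(n/\log n)^{2\beta/(2\beta+p)}\big\rfloor.$$

Every uniform rate for Fréchet means thus yields a regression rate for every smoothness order. If $a_N\lesssim N^{-\gamma/2}$ and $\omega(t)\gtrsim t^\gamma$, the minimax regression rate is $n^{-\gamma\beta/(2\beta+p)}$ up to logarithms.

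**Example 2.** Let $\Omega$ be the 2-Wasserstein space over $\mathbb R^q$. Fix $\sigma>0$ and $0<a\le b<a+1$. Let $\mathcal P$ consist of the laws with Fréchet variance at most $\sigma^2$ for which every measure in the support is the image of a barycenter under the gradient of an $a$-strongly convex, $b$-smooth function. Le Gouic et al. (2023) prove that the barycenter is then unique and that the empirical barycenter satisfies
$$E\,W_2^2(\hat\theta_N,\theta(P))\le\frac{4\sigma^2}{(1-b+a)^2N}.$$
So $a_N\lesssim N^{-1/2}$. Laws supported on two Dirac masses at distance $\sigma$ give $\omega(t)\ge\sigma t/2$ for $t\le1$. Therefore, for every $\beta>0$,
$$n^{-\beta/(2\beta+p)}\lesssim r_n\lesssim n^{-\beta/(2\beta+p)}(\log n)^{3/2},$$
with constants independent of $q$. The transport condition is needed only for $P_x$, and not for neighboring laws or their mixtures.

The uniform bound in (A2) can be relaxed, which admits Gaussian location models, for example.

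**Corollary 7.** *Replace $L$ in (A2) by a measurable function $L(y)$ satisfying $\int L^s\,dP_x\le C_s$ for all $s\ge1$, with fixed constants $C_s$. For every $0<\gamma<2\beta/(2\beta+p)$ and all large $n$, the minimax radius over this class is at most $C(p,\beta,\gamma)\,a_{\lfloor n^\gamma\rfloor}$.*

**Remark 8.** It matters that smoothness is measured relative to $P_x$. For binary responses and $\theta(P)=\sqrt{P\{1\}}$, we have $a_N\lesssim N^{-1/2}$. However, $P_z\{1\}\equiv0$ cannot be distinguished from a smooth bump of width $h$ and height $h^\beta$ when $nh^{\beta+p}$ is small. Absolute smoothness therefore allows an error of order $n^{-\beta/(2\beta+2p)}$.

### 3.4 The Limit of Resampling

A reduction between statistical models usually transforms one sample into another; see Lou, Bresler and Pananjady (2024). One might thus try to prove Corollary 6 by producing $N_*$ approximate draws from $P_x$. For $\beta>2$, this is impossible.

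**Proposition 9.** *There is $C=C(p,\beta,L)$ with the following property. Whenever $N\ge Cn^{4/(4+p)}$, there is a class of laws on a finite set for which no randomized map of $n$ regression observations has output law within total variation distance $1/2$ of $P_x^{\otimes N}$, uniformly under (A1) and (A2).*

Algorithm 1 avoids this obstruction by using the metric. Successful subsamples can return different points, but all of their votes favor the same small ball around the target.

## 4. High-Dimensional Predictors

Forest weights are meant to discard irrelevant predictors. We now show that this goal is attainable without any condition on the response space.

**(A3)** $P_z$ depends on $z$ only through an unknown set $I^*$ of at most $k$ coordinates.

Write $e_N^{(k)}$ for the minimax radius of (4) with $k$ in place of $p$.

**Theorem 10.** *There is $C=C(k,\beta,L)$ such that, for all integers $N,J\ge1$ and*
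$$n\ge C\log(p+1)\,JN^{1+1/J},$$
*the minimax radius under (A1)–(A3) is at most $297J\,e_N^{(k)}$.*

Taking $J=\lceil\log n\rceil$ gives an effective sample size of order
$$\big\{n/(\log n\cdot\log(p+1))\big\}^{2\beta/(2\beta+k)}.$$
Theorem 5(b), applied with $I^*$ known, shows that Theorem 10 is optimal up to logarithms of $n$ and $p$. The selection rule compares pairs of coordinate sets through their intersection, adapting an idea of Goldenshluger and Lepski (2009).

## 5. Discussion

Under smoothness of the likelihood ratio, the geometry of the response space enters the minimax error of regression, up to logarithms, only through a problem without predictors. Entropy and curvature conditions may help to estimate a Fréchet mean, but passing from means to regression requires none.

Three limitations remain. Algorithm 1 takes exponential time and needs the radius of its base rule. We do not know whether the logarithms in Theorem 5 are necessary; a fixed $J$ makes the loss in accuracy constant, at the cost of a factor $N^{1/J}$ in sample size. Finally, smoothness of densities is more restrictive than the transport smoothness used by Schötz (2026), and our results do not cover that setting.

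## Appendix A. Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(p,\beta,L)$.

### A.1 Some Preparation

We use the following *majority rule* (Nemirovski and Yudin, 1983). Suppose $R$ independent estimates each lie within $r$ of $\theta$ with probability at least $2/3$. Choose one whose $2r$-ball contains more than half of them, or the first if none exists. The chosen estimate is within $3r$ of $\theta$ with probability at least $1-e^{-R/18}$.

Indeed, by Hoeffding's inequality, with that probability more than half of the estimates lie in $\mathbb B(\theta,r)$. Each of those then qualifies, and the $2r$-ball of any qualifying estimate meets $\mathbb B(\theta,r)$.

We also use two elementary facts. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$. For the sample sizes in (4),
$$\sum_{j:N_j\ge1}1/N_j\le4.\tag{5}$$

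### A.2 Proofs of Results in Section 3.1

**Proof of Lemma 1.** Both corrections in (1) sum to zero. Fix $z$ and put $s=b(z)/a(z)$. Then
$$\frac{F_U(a,b)(z)}{a(z)}=1+\zeta+\frac\tau4(s-12)_+,\qquad\zeta=\tau U\{\min(s,12)-1\}+\tau\eta\Big(U-\frac14\Big).$$
Since $0\le\eta\le1$, we have $|\zeta|<1/2$, which proves the first assertion. It remains to show, for every fixed $\eta\in[0,1]$ and $s>0$, that
$$E\log\Big\{1+\zeta+\frac\tau4(s-12)_+\Big\}\ge\tau\rho\log s.\tag{6}$$

Suppose $s\le12$. From $\rho\ge1/2$ and $\tau\Lambda^2=1/200$,
$$E\zeta\ge\tau\rho(s-1)+\frac{\tau\eta}4,\qquad\zeta^2\le\frac{\tau(s-1)^2}{100}+\frac{\tau\eta}{64}.$$
As $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, the left side of (6) is at least $\tau\rho\{s-1-(s-1)^2/50\}$. Moreover,
$$s-1-\log s=\int_1^s\frac{t-1}{t}\,dt\ge\frac{(s-1)^2}{24}.$$
This proves (6) for $s\le12$.

For $s>12$, the derivative in $s$ of the left side of (6) is at least
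$$\frac{\tau}{6+\tau(s-12)}\ge\frac{2\tau}{s}\ge\frac{\tau\rho}{s}.$$
Integrating from 12 completes the proof. ∎

**Proof of Lemma 2.** Condition on the earlier batches, on the current responses, and on any auxiliary randomness of $\mathcal A$. The votes are then fixed. The $U_i$ are independent with means $\rho_i$, and they are independent of $S^*$.

The vectors $v^{(i)}_S$ in (2) depend only on $U_{i+1},\dots,U_M$. Apply Lemma 1 conditionally on these weights and on $S^*\cap[i-1]$. For every candidate $z$, this gives
$$E\log v^{(i-1)}_{S^*\cap[i-1]}(z)\ge E\log v^{(i)}_{S^*\cap[i]}(z).$$
Chain these inequalities and average over the current batch. Conditionally on the earlier batches,
$$E\log\pi_{t+1}(z)\ge E\log v_{S^*}(z).\tag{7}$$
All these logarithms are integrable, because every vector involved is at least $0.01\cdot2^{-M}\pi_t$.

Let $z\in\mathbb B(\theta,r)$. If $d(\mathcal A(S^*),\theta)\le\epsilon$, then
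$$z\in\mathbb B(\mathcal A(S^*),r+\epsilon)\subseteq\mathbb B(\theta,r+2\epsilon),$$
and so $\log\{v_{S^*}(z)/\pi_t(z)\}\ge\log0.99+\Phi_{r+2\epsilon}(\pi_t)$. In every case this logarithm is at least $\log0.01$. By (3) and (7),
$$E\log\frac{\pi_{t+1}(z)}{\pi_t(z)}\ge0.99\,\Phi_{r+2\epsilon}(\pi_t)-0.06.$$
Finally, Jensen's inequality gives
$$\Phi_r(\pi_t)-\Phi_r(\pi_{t+1})\ge\sum_z\pi_t\big(z\mid\mathbb B(\theta,r)\big)\log\frac{\pi_{t+1}(z)}{\pi_t(z)}.$$
Taking expectations proves the lemma. ∎

**Proof of Theorem 3.** The candidates include the output on the ideal subsample of the first batch. With probability at least $0.99$, one of them therefore lies in $\mathbb B(\theta,\epsilon)$. Condition on such a first batch.

Let $\phi_j$ be the expectation of $\Phi_{(2j+1)\epsilon}(\pi)$ after pass $j$. Initially $\phi_0\le M\log2$. In pass $j$, sum Lemma 2 over $t$ and use $\Phi_r\ge0$ to get
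$$0.99\sum_{t=0}^{T-1}E\,\Phi_{r+2\epsilon}(\pi_t)\le\phi_{j-1}+0.06\,T.$$
Since $\Phi_{r+2\epsilon}$ is convex,
$$\phi_j\le\frac{\phi_{j-1}}{19M^{1/J}}+0.061.$$
It follows that $\phi_J\le(\log2)/19+0.061\cdot19/18<0.11$.

By Markov's inequality, the final $\pi$ gives mass greater than $1/2$ to $\mathbb B(\theta,(2J+1)\epsilon)$, except with probability at most $0.11/\log2<0.16$. In that case every candidate in this ball qualifies in Step 3. The ball around any qualifying candidate must meet it, so $d(\hat\theta,\theta)\le(6J+3)\epsilon$. The total failure probability is below $1/5$. ∎

### A.3 Proof of Theorem 5

**Part (a).** We construct weights satisfying (W), then a base rule satisfying (3), and finally count the observations needed.

*Weights.* Put $\varsigma_l=1$ if $x^{(l)}\le1/2$ and $\varsigma_l=-1$ otherwise. Define
$$\tilde X^{(l)}=\varsigma_l(X^{(l)}-x^{(l)})\bmod1.$$
Then $\tilde X$ is uniform on $[0,1]^p$, and $X=x+\varsigma\tilde X$ coordinatewise when $\tilde X\in(0,1/2)^p$. For a constant $c_0<1/2$, let $h_j=c_02^{-j}$ and $A_j=(h_j/2,h_j]^p$. These windows are disjoint.

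Let $V$ be uniform on $[1/2,1]$. By Riesz representation, there is a polynomial $K$ of degree at most $\nu$ with $E\{K(V)g(V)\}=g(0)$ for all polynomials $g$ of degree at most $\nu$. Give an observation with $\tilde X\in A_j$ the weight
$$U=\prod_{l=1}^pK(\tilde X^{(l)}/h_j).$$
It is bounded by some $\Lambda=\Lambda(p,\beta)\ge1$.

Write $E_j$ for expectation given $\tilde X\in A_j$. In this window, the law of $Y$ and the signed measure $Q_j=E_j\{U1(Y\in\cdot)\}$ have $P_x$-densities
$$\bar\lambda_j(y)=E_j\lambda(X,y),\qquad\lambda_j(y)=E_j\{U\lambda(X,y)\}.$$
The weights reproduce the value at $x$ of the Taylor polynomial of $\lambda(\cdot,y)$. Hence, uniformly in $y$,
$$|\bar\lambda_j-1|\le Ch_j^{\min(\beta,1)},\qquad|\lambda_j-1|\le Ch_j^\beta.\tag{8}$$
Choose $c_0$ so that these bounds are at most $1/4$ and $2^{-j\beta}/4$, respectively. Since $E_jU=1$, the measure $Q_j$ is a probability law satisfying (4) with $P=P_x$. Also,
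$$E_j(U\mid Y)=\lambda_j(Y)/\bar\lambda_j(Y)\in[1/2,2].$$

*Base rule.* Fix $\epsilon_0>e_N$. Apply the majority rule to 100 copies of an estimator with radius $\epsilon_0$ in the graded experiment. The resulting estimator uses $100N_j$ draws from each $Q_j$. Its error exceeds $3\epsilon_0$ with probability at most $1/200$.

Let a batch contain $M_j=\lceil3200N_j/\tau\rceil$ pairs from each window with $N_j\ge1$. The ideal subsample retains a $\operatorname{Bin}(M_j,\tau)$ number of these. Given $S^*$, the retained responses are independent with the respective laws $Q_j$.

Define $\mathcal A(S)$ by applying the preceding estimator to the first $100N_j$ retained responses from each window. If there are too few, return a fixed point. By (5), a shortage in $S^*$ has probability at most $16/3200$. Thus (3) holds with $\epsilon=3\epsilon_0$ and $\theta=m_\oplus(x)$.

*Sample size.* We have $M=\sum_jM_j\le CN$, so Algorithm 1 needs $R\le CJN^{1/J}$ batches. If $n\ge CRN$ with $C$ large enough, the expected number of observations in $A_j$ is at least $320RM_j$. By (5), all windows then contain enough observations, except with probability at most $1/20$.

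Given the window memberships, the observations in the windows are independent with the required laws. Theorem 3 therefore gives error at most $3(6J+3)\epsilon_0\le27J\epsilon_0$ with probability at least $3/4$. Let $\epsilon_0\downarrow e_N$.

**Part (b).** We simulate a regression sample from the graded experiment.

Let $\psi$ be smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $j\ge0$, put
$$\varphi_j(z)=\psi\big(2^j\|z-x\|/\sqrt p\big)-\psi\big(2^{j+1}\|z-x\|/\sqrt p\big).$$
These functions are nonnegative and sum to one on $[0,1]^p\setminus\{x\}$. Their supports have bounded overlap, and $\|z-x\|\asymp2^{-j}$ on the support of $\varphi_j$.

Given $P$ and $(Q_j)$ as in (4), define
$$P_x=P,\qquad P_z=\sum_{j\ge0}\varphi_j(z)Q_{j+j_0}\quad(z\ne x).$$
For each $y$, the function $g=\lambda(\cdot,y)-1$ satisfies
$$|\partial^\alpha g(z)|\le C2^{-j_0\beta}\|z-x\|^{\beta-|\alpha|},\qquad|\alpha|\le\nu+1,\quad z\ne x.$$
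Its derivatives up to order $\nu$ therefore extend continuously by zero at $x$. For $|\alpha|=\nu$, we obtain
$$|\partial^\alpha g(z)-\partial^\alpha g(z')|\le C2^{-j_0\beta}\|z-z'\|^{\beta-\nu}.$$
To see this, use the mean value theorem if $\|z-z'\|\le\|z-x\|/2$, and bound the two terms separately otherwise. A large constant $j_0$ now ensures (A2).

To generate one observation, draw $X$ uniformly, choose $j$ with probability $\varphi_j(X)$, and take an unused draw from $Q_{j+j_0}$. Over $n$ observations, the demand for index $j$ has mean and variance at most $\mu_j=C_1n2^{-jp}$, for some $C_1=C_1(p)$. A graded experiment of size $Cn$ supplies at least $\lfloor100\mu_j\rfloor$ such draws.

Apply Markov's inequality when $100\mu_j<1$ and Chebyshev's inequality otherwise. The probability of any shortage is at most
$$\sum_{100\mu_j<1}\mu_j+\sum_{100\mu_j\ge1}\frac1{99^2\mu_j}\le\frac2{100}+\frac{200}{99^2}<\frac1{12}.$$
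A regression estimator with radius $r>r_n$ thus gives an estimator in the graded experiment with radius $r$ and failure probability at most $1/3$. The majority rule with 30 copies gives radius $3r$ and failure probability at most $1/4$. This proves (b).

The final display of the theorem follows by taking $J=\lceil\log n\rceil$, for which $N^{1/J}$ is bounded when $N\le n$. ∎

### A.4 Proofs of Results in Section 3.3

**Proof of Corollary 6.** For the upper bound, take the largest $j$ with $2^{j(2\beta+p)}\le N$. Use $m=\lfloor2^{2j\beta}/32\rfloor\le N_j$ of the draws from $Q_j$. Since $\operatorname{KL}(Q_j\|P)\le2^{-2j\beta}$, Pinsker's inequality puts their joint law within total variation distance $1/8$ of $P^{\otimes m}$. The majority rule with 40 groups has failure probability at most $1/8$ under $P^{\otimes m}$. Hence
$$e_N\le3a_{\lfloor m/40\rfloor},\qquad m\asymp N^{2\beta/(2\beta+p)},$$
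for large $N$. Now apply Theorem 5.

For the lower bound, take $P,P'\in\mathcal P$ with $|dP'/dP-1|\le t\le1/2$. Under $P$, set every $Q_j=P$. Under $P'$, set $Q_j=P$ if $2^{-j\beta}\ge2t$, and $Q_j=P'$ otherwise. Both choices satisfy (4).

The divergence of the second experiment from the first is at most $2Nt^2(2t)^{p/\beta}$. This is at most $1/8$ for $t=cN^{-\beta/(2\beta+p)}$, so their total variation distance is at most $1/4$. No estimator can then have radius below $d(\theta(P),\theta(P'))/2$ under both. Thus $e_N\ge\omega(t)/2$, and Theorem 5(b) finishes the proof. ∎

**Proof of Corollary 7.** Put $N=\lfloor n^\gamma\rfloor$ and $h=(n^{-2\kappa}N^{-1/2})^{1/\beta}$. Because $\gamma\{1+p/(2\beta)\}<1$, we can fix $\kappa>0$ small and $J$ large so that
$$n^\kappa h^{\min(\beta,1)}\to0,\qquad nh^p/N^{1+1/J}\to\infty.$$
Let $G=\{y:L(y)\le n^\kappa\}$. The moment bounds give
$$\sup_zP_z(G^c)\le\int_{G^c}(1+L)\,dP_x=o(1/n).$$
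We may therefore condition on all responses lying in $G$.

Use the single window $(h/2,h]^p$, with the weights from Section A.3. On $G$, the bounds (8) hold with an extra factor $n^\kappa$, so (W) holds for large $n$. A retained response has density $1+O(n^\kappa h^\beta)=1+o(N^{-1/2})$ relative to $P_x(\cdot\mid G)$. Hence $100N$ retained responses are within total variation distance $o(1)$ of an i.i.d. sample from $P_x$.

A batch of size $\lceil400N/\tau\rceil$ supplies that many with probability tending to one. The majority rule then verifies (3) with any $\epsilon>3a_N$. With probability tending to one, the window contains the $O(N^{1+1/J})$ observations that Algorithm 1 needs. Theorem 3 gives the result. ∎

### A.5 Proof of Proposition 9

Let $q$ be a large integer. For an array $\kappa$ of keys $\kappa_{l,b}\in[2q]$, indexed by $l\in[q]$ and $b\in\{0,1\}$, let $P_x$ be uniform on the points $(l,b,\kappa_{l,b})$. Give such a point the sign
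$$\sigma=(-1)^{b+\kappa_{l,0}+\kappa_{l,1}}.$$
Set $\lambda(z,y)=1+c_1\|z-x\|^2\sigma(y)$. The two points with a given label $l$ have opposite signs. For small $c_1>0$, this therefore defines probability laws satisfying (A2), and the label is uniform and independent of $X$.

Call a list of $N$ points *balanced* if all lie in the support, their labels are distinct, and their signs sum to at most $3\sqrt N$. An i.i.d. sample from $P_x$ is balanced with probability at least $8/9-N^2/q$.

Now draw the keys independently and uniformly, and consider any list computed from the regression sample. Except with probability $n^2/q$, the observed labels are distinct. Given such data, Bayes' formula shows that:

- the observed signs are independent, with means $c_1\|X_i-x\|^2$;
- each value of an unobserved key has probability at most $1/q$.

A list containing an unobserved point is thus balanced with conditional probability at most $1/q$.

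Put $h^2=14/(c_1\sqrt N)$. The probability that at least $N/2$ design points lie within $h$ of $x$ is at most $2n(2h)^p/N$. This is at most $1/10$ when $N\ge Cn^{4/(4+p)}$. Otherwise, the signs of any $N$ distinct observed points have a sum with conditional mean at least $7\sqrt N$ and variance at most $N$. Such a list is balanced with conditional probability at most $1/16$.

Averaged over the keys, the output is therefore balanced with probability at most $1/10+1/16+(n^2+1)/q$. Some fixed array of keys satisfies this bound. For large $q$, it differs from the i.i.d. probability by more than $1/2$. ∎

### A.6 Proof of Theorem 10

Fix $r>27J e_N^{(k)}$. Take the estimator of Section A.3 in dimension $k$, with radius $r$ and a block of $n_1\le C(k,\beta,L)JN^{1+1/J}$ observations. It depends only on the pairs $(\tilde X_i,Y_i)$ and is invariant under permutations of the $k$ coordinates.

For $I\subseteq[p]$ with $|I|\le k$, run it on the coordinates in $I$, padded to dimension $k$ with independent uniform variables. Let $\mu_I$ be the law of the output. Coordinates outside $I^*$ are independent uniform variables, independent of $(X_{I^*},Y)$. Hence
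$$\mu_I=\mu_{I\cap I^*},\qquad\mu_{I^*}\{\mathbb B(m_\oplus(x),r)\}\ge3/4.\tag{9}$$

Use 40 blocks and the majority rule to obtain a point $c_I$ for each $I$. With probability at least $7/8$,
$$d(c_{I^*},m_\oplus(x))\le3r.$$
On $R$ further blocks, let $f(I',I)$ be the fraction of runs on $I'$ whose output lies in $\mathbb B(c_I,4r)$. There are at most $(p+1)^{2k}$ pairs $(I',I)$. Take $R=\lceil Ck\log(p+1)\rceil$. By Hoeffding's inequality, with probability at least $7/8$, every $f(I',I)$ is within $0.05$ of $\mu_{I'}\{\mathbb B(c_I,4r)\}$. We work on these two events.

Choose $\hat I$ such that
$$f(\hat I,\hat I)\ge0.7,\qquad f(I\cap\hat I,I)\ge f(I,I)-0.1\quad\text{for all }I,$$
and return $c_{\hat I}$. By (9), $I^*$ qualifies, so such a choice exists.

The law $\mu_{\hat I}=\mu_{\hat I\cap I^*}$ gives mass at least $0.65$ to $\mathbb B(c_{\hat I},4r)$. Taking $I=I^*$ in the selection rule shows that it gives mass at least $0.55$ to $\mathbb B(c_{I^*},4r)$. The two balls must intersect, so
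$$d(c_{\hat I},m_\oplus(x))\le8r+3r=11r.$$
The procedure uses $(40+R)n_1$ observations. Letting $r\downarrow27Je_N^{(k)}$ completes the proof. ∎
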